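\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{\sigma_{\infty}}

\title{On the exact bandwidth of Kneser graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bandwidth of the Kneser graph $K(v,d)$ exactly for all $d\geq 2$ and $v\geq \max\{1000d,\ d(d+10)/\ln 2\}$. The quadratic threshold is sharp up to its linear term: our formula fails if $1000d\leq v<d(d-11)/\ln 2$. For all $v\geq 1000d$ we obtain lower and upper bounds that differ by at most a fraction $(d/v)^{(v/d)\ln 2-10}$ of the number of vertices. The best previous results were the semidefinite programming bounds of Van Dam and Sotirov, and an asymptotic formula of Jiang, Miller, and Yager for fixed $d\geq4$ with error $O(v^{d-4})$. Our lower bound combines two cuts of a labeling by means of a stability version of the Kruskal--Katona theorem. We also determine the bandwidth of $K(v,2)$ for all $v\geq5$, and improve the upper bounds for $K(9,3)$ and $K(10,3)$.
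\end{abstract}

\section{Introduction}

A labeling of a graph $G$ on $n$ vertices is a bijection from its vertex set to $\{1,\dots,n\}$. The bandwidth $\bw(G)$ is the least $b$ for which there is a labeling in which adjacent vertices have labels at most $b$ apart. It is NP-hard to compute \cite{Pap}, and formulas are rare even for highly symmetric graphs. Two classical exceptions are the hypercube \cite{Har} and the triangular graph \cite{HL}.

Van Dam and Sotirov \cite{DS} strengthened earlier eigenvalue and semidefinite programming (SDP) bounds \cite{HMPR,PR} that are based on the minimum cut problem, and applied the result to Hamming, Johnson, and Kneser graphs. SDP bounds from partitions into more parts were later given by Rendl, Sotirov, and Truden \cite{RST}.

The present paper is about the Kneser graph $K(v,d)$. Its vertices are the $d$-subsets of a $v$-set, and its edges are the disjoint pairs. The bounds in \cite{DS} determine the bandwidth of $K(5,2)$ and $K(6,2)$, and leave a gap for the six other Kneser graphs considered there. The strongest general result that we know of is due to Jiang, Miller, and Yager \cite{JMY}, who found $\bw(K(v,d))$ up to $O(v^{d-4})$ for fixed $d\geq4$ and $v\to\infty$. Here we remove the error term and allow $d$ to grow with $v$.

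\bigskip
\noindent{\bf Main results and outline}

\medskip
\noindent
Throughout, $d\geq2$, $m=v-1$, and $k=d-1$. We split the positive integers into
\[
P=\{3,5,7,\dots\}\qquad\text{and}\qquad Q=\{1,2,4,6,\dots\},
\]
and define
\begin{equation}\label{eq:M}
\begin{split}
M=2\sum_{t=1}^{2k}\binom{m-t}{k-\lceil t/2\rceil}
&-\sum_{i,j\in Q}\binom{m-i-j}{k-\lceil i/2\rceil-\lceil j/2\rceil}\\
&-\sum_{i,j\in P}\binom{m-i-j}{k-1-\lceil i/2\rceil-\lceil j/2\rceil},
\end{split}
\end{equation}
where a binomial coefficient with negative lower entry is zero. For $d=2,3,4$, the number $M$ equals $4$, $4v-10$, and $2(v-2)(v-4)$, respectively. Further, let
\[
\beta(v,d)=\binom vd-1-\left\lfloor\frac12\binom{v-1}{d-1}+\frac M2\right\rfloor,\qquad
R(t)=\binom{v-1-t}{d-t}.
\]

\begin{thm}\label{thm:main}
Let $d\geq2$, $v\geq1000d$, and $\theta=\lfloor (v/d)\ln2\rfloor$. Then
\[
\beta(v,d)-R(\theta-9)\ \leq\ \bw(K(v,d))\ \leq\ \beta(v,d)-\left\lfloor \tfrac12R(\theta+11)\right\rfloor .
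\]
In particular, $\bw(K(v,d))=\beta(v,d)$ if $v\geq d(d+10)/\ln2$, whereas $\bw(K(v,d))<\beta(v,d)$ if $v<d(d-11)/\ln2$.
\end{thm}

The last sentence follows from the bounds, because $R(t)=0$ for $t>d$ and $R(t)\geq2$ for $t<d$. We have not tried to optimize the constant $1000$.

Section \ref{sec:prelim} contains the tools from extremal set theory. In Section \ref{sec:old} we recall the earlier bounds, and show that Theorem \ref{thm:main} is out of reach of the bound in \cite{DS}, even if the minimum cut problem is solved exactly. The theorem is proved in Section \ref{sec:new}. Small Kneser graphs are treated in Section \ref{sec:num}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

We write $[N]=\{1,\dots,N\}$, and for $K(v,d)$ we put
\[
n=\binom vd,\qquad \rho=\frac dv,\qquad s=\binom mk=\rho n.
\]
For a family $\cU$ of $a$-subsets of an $N$-set, $\mu(\cU)=|\cU|/\binom Na$ is its density, and $\deg_{\cU}(z)$ is the number of members that contain $z$. Two families are \emph{cross-intersecting} if every member of one meets every member of the other. We often use that a random $a$-subset of $[N]$ contains $j$ given elements with probability at most $(a/N)^j$.

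A \emph{frame} of length $\ell$ consists of $2\ell$ distinct $d$-subsets $A_1,\dots,A_\ell$, $B_1,\dots,B_\ell$ of $[v]$ such that $A_i\cap B_j\neq\emptyset$ whenever $i+j\leq\ell+1$.

\begin{lem}\label{lem:frame}
Let $1\leq\ell\leq n/2$. Then $\bw(K(v,d))\leq n-1-\ell$ if and only if there is a frame of length $\ell$.
\end{lem}

\begin{proof}
Let $A_i$ be the vertex with label $i$, and $B_j$ the one with label $n+1-j$. The pairs of labels at distance at least $n-\ell$ are precisely the pairs $i,\,n+1-j$ with $i+j\leq\ell+1$.
\end{proof}

\subsection{Cross-intersecting families and shifting}

We need the following case of the Kruskal--Katona theorem \cite{Kat,Kru}: for integers $x\geq a\geq b\geq1$, the members of a family of at least $\binom xa$ sets of size $a$ together have at least $\binom xb$ subsets of size $b$. The next lemma is a simple case of an inequality of Bollob\'as and Thomason \cite{BT}.

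\begin{lem}\label{lem:sample}
Let $\cU$ and $\cV$ be cross-intersecting families of $a$-subsets and $b$-subsets of an $N$-set. If $q$ is a positive integer with $qa+b\leq N$, then $\mu(\cV)\leq(1-\mu(\cU))^q$.
\end{lem}

\begin{proof}
Choose $q$ sets of size $a$ uniformly and independently, and then a uniform $b$-set $V$ disjoint from all of them. By symmetry, $V$ is uniform among all $b$-sets. If $V\in\cV$, then none of the $q$ sets is in $\cU$.
\end{proof}

The \emph{shift} $S_{xy}$ of a family replaces each member $A$ with $y\in A$, $x\notin A$ by $(A\setminus\{y\})\cup\{x\}$, unless that set is already a member. A family is \emph{shifted} if it is fixed by all $S_{xy}$ with $x<y$. We use the following standard facts, see \cite{Fra}. A shift preserves the size of a family, and applying the same shift to two cross-intersecting families keeps them cross-intersecting. If $x<y$ and $S_{xy}$ changes a family, then it decreases the sum of all elements of all members, so repeated shifting terminates. If a shifted family contains $\{u_1<\dots<u_a\}$, then it contains every $\{y_1<\dots<y_a\}$ with $y_j\leq u_j$ for all $j$.

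The next two lemmas follow arguments of Frankl, see \cite{Fra}.

\begin{lem}\label{lem:degree}
Let $\cU$ and $\cV$ be cross-intersecting families of $a$-subsets and $b$-subsets of $[N]$, where $1\leq a,b\leq\eta N$ and $\eta\leq1/100$. If $\cU$ is shifted and $\mu(\cV)>2\eta^4$, then
\[
|\cU|\leq3\deg_{\cU}(1)+17\eta\binom{N-1}{a-1}.
\]
\end{lem}

\begin{proof}
Suppose that $\{4,6,\dots,2a+2\}\in\cU$. For $V\in\cV$, the $a$ smallest elements $y_1<\dots<y_a$ outside $V$ do not form a member of $\cU$. So $y_j>2j+2$ for some $j$, that is, $|V\cap[2j+2]|\geq j+3$. This gives the contradiction
\[
\mu(\cV)\leq\sum_{j\geq1}\binom{2j+2}{j+3}\eta^{j+3}\leq\eta^4+\sum_{j\geq2}4^{j+1}\eta^{j+3}\leq2\eta^4 .
\]
Hence $\{4,6,\dots,2a+2\}\notin\cU$, and each $U\in\cU$ has $|U\cap[2j+1]|\geq j$ for some $j\geq1$. At most $3\deg_\cU(1)$ members satisfy this with $j=1$. The others have density at most $\sum_{j\geq2}\binom{2j+1}{j}(a/N)^j\leq\sum_{j\geq2}(4a/N)^j\leq17\eta a/N$.
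\end{proof}

The \emph{closure} of a family $\cF$ of $a$-subsets of $[m]$ is the family of all $a$-subsets of $[m]$ that contain $A\cap[2k]$ for some $A\in\cF$. It contains $\cF$, and whether a set belongs to it depends only on the intersection of that set with $[2k]$.

\begin{lem}\label{lem:closure}
If $\cF$ and $\cF'$ are shifted cross-intersecting families of $k$-subsets and $(k+1)$-subsets of $[m]$, then so are their closures.
\end{lem}

\begin{proof}
Suppose that $A\cap X\cap[2k]=\emptyset$ with $A\in\cF$, $X\in\cF'$, and take $|A\cap X|$ minimal. There is $y\in A\cap X$, and $y>2k$. As $|A\cup X|\leq2k$, some $x\in[2k]$ lies outside $A\cup X$. Replacing $y$ by $x$ in $A$ contradicts minimality. So the closures are cross-intersecting.

Now let $B\supseteq A\cap[2k]$, where $A$ is a member of $\cF$ or $\cF'$, and let $B'$ arise from $B$ by replacing $y\in B$ by some $x\notin B$ with $x<y$. If $y\notin A\cap[2k]$, then $B'\supseteq A\cap[2k]$. Otherwise $x\in[2k]\setminus A$, and the same replacement turns $A$ into a member $A'$ with $B'\supseteq A'\cap[2k]$. So the closures are shifted.
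\end{proof}

Sharper forms of the following lemma are due to Frankl and Kupavskii \cite{FKdiv}. We give a short proof by tracing shifts backwards, an idea that is used, for instance, by Keevash and Long \cite{KL}.

\begin{lem}\label{lem:star}
Let $v\geq1000d$, and let $\cA,\cB$ be cross-intersecting families of $d$-subsets of $[v]$, both of size at least $s/4$. Then some element lies in all but at most $\rho^2s$ members of each family.
\end{lem}

\begin{proof}
Suppose that $\deg_\cA(z)\geq s/20$. Apply Lemma \ref{lem:sample}, with $q=\lfloor1/\rho\rfloor-1$, to $\{A\setminus\{z\}:z\in A\in\cA\}$ and the members of $\cB$ that avoid $z$. The number of the latter is thus at most $(19/20)^{1/\rho-2}n\leq\rho^3n=\rho^2s$. Then $\deg_\cB(z)\geq s/20$, so in the same way at most $\rho^2s$ members of $\cA$ avoid $z$. Hence $z$ is as required, and $\deg_\cA(z)\geq s/10$.

It remains to exclude that $\cA$ has maximum degree below $s/20$. A shift at most doubles the maximum degree, and by the first paragraph this degree never lies in $[s/20,s/10)$. So it would stay below $s/20$ while we apply the same shifts to $\cA$ and $\cB$ until both are shifted. But then Lemma \ref{lem:degree} with $\eta=\rho$ gives $3\deg_\cA(1)\geq s/4-17\rho s>3s/20$.
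\end{proof}

\section{Earlier bounds for the Kneser graph}\label{sec:old}

\subsection{The minimum cut bound}

Let $G$ be a graph on $n=m_1+m_2+m_3$ vertices, and let $\alpha$ be the least number of edges between two disjoint vertex sets of sizes $m_1$ and $m_2$. Van Dam and Sotirov \cite{DS} showed that if $\alpha>0$, then
\begin{equation}\label{eq:DS}
\bw(G)\geq m_3+\left\lceil-\tfrac12+\sqrt{2\alpha+\tfrac14}\,\right\rceil .
\end{equation}
Their lower bounds arise from \eqref{eq:DS} by substituting an SDP lower bound for $\alpha$. The following limitation applies to every such substitution.

\begin{prop}\label{prop:limit}
If $G$ has an independent set of size $s\geq1$ and $\alpha>0$, then the right-hand side of \eqref{eq:DS} is at most $n+1-(s-1)/\sqrt2$.
\end{prop}

\begin{proof}
Put $w=m_1+m_2$. Since $\alpha>0$, we have $w>s$. Take $w$ vertices that include the independent set, and split them at random into parts of sizes $m_1$ and $m_2$. This gives
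\[
\alpha\leq m_1m_2\left(1-\frac{s(s-1)}{w(w-1)}\right)\leq\frac{w^2-(s-1)^2}4 .
\]
By the Cauchy--Schwarz inequality, $\sqrt{2\alpha}+(s-1)/\sqrt2\leq w$. The right-hand side of \eqref{eq:DS} is at most $n-w+1+\sqrt{2\alpha}$, and the claim follows.
\end{proof}

In $K(v,d)$, the $s$ sets through a given element are independent. For $v\geq1000d$, the bound \eqref{eq:DS} therefore never exceeds $n-0.7s$. The lower bound of Theorem \ref{thm:main} is at least $n-0.51s$, by \eqref{eq:small} below.

\subsection{The asymptotic formula}

Jiang, Miller, and Yager \cite{JMY} proved that, for fixed $d\geq4$ and $v\to\infty$,
\[
\bw(K(v,d))=n-\frac s2-2\frac{v^{d-2}}{(d-2)!}+(d+2)\frac{v^{d-3}}{(d-3)!}+O(v^{d-4}).
\]
This agrees with the expansion of $\beta(v,d)$. For the lower bound they find an element common to the sets at both ends of a labeling, and then average the bounds from two cuts. We keep this plan, and our labeling can be seen as a refinement of theirs. What is needed in addition is to identify the extremal families, to prove that they are stable, and to account exactly for the overlap between the two ends.

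The threshold $d^2/\ln2$ is known from a related problem. Huang \cite{Hua} and Frankl and Kupavskii \cite{FK} studied when two disjoint cross-intersecting families of $d$-subsets of $[v]$ can both have more than $s/2$ members. It is shown in \cite{FK} that the transition is at $v=d^2/\ln2+O(d)$. Our use of the set $Z$ in Section \ref{sec:upper} adapts their construction.

\section{New bounds for the Kneser graph}\label{sec:new}

In this section we prove Theorem \ref{thm:main}. We assume that $v\geq1000d$, so that $m\geq1000k$ and $k/m\leq\rho\leq10^{-3}$.

\subsection{Two lexicographic families}

Let
\begin{align*}
\cL&=\{U\subseteq[m]: |U|=k,\ \min(U\triangle P)\in Q\},\\
\cL'&=\{X\subseteq[m]: |X|=k+1,\ \min(X\triangle Q)\in P\}.
\end{align*}
Both are initial segments of the lexicographic order. We call the minimum in the definition the \emph{level} of the set. Thus a member of $\cL$ of level $t\in Q$ meets $[t]$ in $(P\cap[t-1])\cup\{t\}$, and a member of $\cL'$ of level $t\in P$ meets $[t]$ in $(Q\cap[t-1])\cup\{t\}$. The levels that occur are $1,\dots,2k$, and the number of sets of level $t$ is
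\[
c_t=\binom{m-t}{k-\lceil t/2\rceil}.
\]
A member of $\cL$ and a member of $\cL'$ both contain the smaller of their two levels, so $\cL$ and $\cL'$ are cross-intersecting. Membership of either family depends only on the intersection with $[2k]$.

Let $U^*=\{m+1-x:x\in U\}$ be the \emph{mirror image} of $U\subseteq[m]$, and use the same notation for families. Counting the sets in $\cL\cap\cL^*$ and in $\cL'\cap(\cL')^*$ according to their level and the level of their mirror image, we see that \eqref{eq:M} says
\begin{equation}\label{eq:union}
M=|\cL\cup\cL^*|+|\cL'\cup(\cL')^*|.
\end{equation}
Every member of $\cL$ meets $\{1,2,3\}$, and every member of $\cL'$ contains $\{1,2,3\}$ or $\{1,2,4\}$. This gives the first three of the estimates
\begin{equation}\label{eq:small}
|\cL|\leq3\rho s,\qquad|\cL'|\leq2\rho^2s,\qquad M\leq7\rho s,\qquad R(t)\leq\rho s\quad(t\geq2),
\end{equation}
and the last one holds because $R(t)\leq\binom{m-1}{k-1}$.

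\subsection{A stability result}

Without the factors $\frac12$, the following proposition would be a case of the Kruskal--Katona theorem. The factors will pay for the overlap in \eqref{eq:union}.

\begin{prop}\label{prop:stab}
Let $\cF$ and $\cF'$ be shifted cross-intersecting families of $k$-subsets and $(k+1)$-subsets of $[m]$. Then
\[
|\cF\setminus\cL|\leq\tfrac12|\cL\setminus\cF|\qquad\text{or}\qquad|\cF'\setminus\cL'|\leq\tfrac12|\cL'\setminus\cF'|.
\]
\end{prop}

\begin{proof}
Suppose that both inequalities fail. For $1\leq t\leq2k+1$, let
\begin{align*}
\cF(t)&=\{U\setminus[t-1]:U\in\cF,\ U\cap[t-1]=P\cap[t-1]\},\\
\cF'(t)&=\{X\setminus[t-1]:X\in\cF',\ X\cap[t-1]=Q\cap[t-1]\}.
\end{align*}
These are shifted cross-intersecting families on $\{t,\dots,m\}$, and their sizes do not increase with $t$. Define $\cL(t)$ and $\cL'(t)$ in the same way. Let $(\cU_t,\cV_t)$ be $(\cF(t),\cF'(t))$ if $t\in Q$, and $(\cF'(t),\cF(t))$ if $t\in P$. The members of $\cU_t$ have size $a_t=k+1-\lceil t/2\rceil$. Those of $\cV_t$ have size $b_t$, where $b_t=a_t$ for even $t$ and $b_t=a_t+1$ for odd $t$.

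For $t\leq2k$, put $\varepsilon_t=a_t/m\leq10^{-3}$. Since $c_t=\binom{m-t}{a_t-1}$, we have
\begin{equation}\label{eq:total}
\binom{m-t+1}{a_t}\leq\binom{m-t+1}{b_t}\leq\frac{c_t}{\varepsilon_t^2}.
\end{equation}
Also put
\[
D_t=c_t-\deg_{\cU_t}(t),\qquad E_t=|\{V\in\cV_t:t\notin V\}|.
\]
So $D_t$ counts the sets of level $t$ that are missing from $\cF$ or $\cF'$, and
\[
D:=\sum_{t=1}^{2k}D_t=|\cL\setminus\cF|+|\cL'\setminus\cF'|.
\]
Let $\tau$ be the least $t\leq2k$ with $D_t>\frac78c_t$, and let $\tau=2k+1$ if there is none. Put $E=\sum_{t<\tau}E_t$.

A member of $\cF\setminus\cL$ first differs from $P$ at some $t\in P$. It is counted by $E_t$ if $t<\tau$, and otherwise it corresponds to a member of $\cF(\tau)\setminus\cL(\tau)$. The analogous statement holds for $\cF'$. Adding our two assumptions therefore gives
\begin{equation}\label{eq:D}
\tfrac12D<E+|\cU_\tau|+|\cV_\tau|.
\end{equation}
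The first assumption alone gives $|\cF(\tau)\setminus\cL(\tau)|>\frac12|\cL(\tau)\setminus\cF(\tau)|-E$, and similarly for the second. Hence
\begin{equation}\label{eq:large}
|\cF(\tau)|>\tfrac12|\cL(\tau)|-E,\qquad|\cF'(\tau)|>\tfrac12|\cL'(\tau)|-E.
\end{equation}

We next show that $E$ is small. For $t<\tau$, apply Lemma \ref{lem:sample} on $\{t+1,\dots,m\}$ to $\{U\setminus\{t\}:t\in U\in\cU_t\}$ and $\{V\in\cV_t:t\notin V\}$, with $q=\lceil1/(2\varepsilon_t)\rceil$. This is allowed, as $q(a_t-1)+b_t\leq m/2+2k+1\leq m-t$. We use \eqref{eq:total}, the bound $D_t\leq\frac78c_t$, and the inequality $(7/8)^{x/2-2}\leq x^{-8}$ for $x\geq1000$, and obtain
\begin{equation}\label{eq:Et}
E_t\leq\frac{c_t}{\varepsilon_t^2}\left(\frac{D_t}{c_t}\right)^q\leq\frac{\varepsilon_t^6}{c_t}D_t^2 .
\end{equation}
In particular $E\leq D/4$. Let $c$ and $\varepsilon$ be the values of $c_t$ and $\varepsilon_t$ at $t=\min\{\tau,2k\}$. Then \eqref{eq:total} and \eqref{eq:D} imply $D<8c/\varepsilon^2$.

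The ratio $\varepsilon_t^6/c_t$ is nondecreasing for $1\leq t\leq2k$. Indeed, for odd $t$ we have $\varepsilon_{t+1}=\varepsilon_t$ and $c_{t+1}\leq c_t$. For even $t<2k$ we have $\varepsilon_{t+1}\geq\varepsilon_t/2$ and $c_{t+1}=c_t(a_t-1)/(m-t)\leq c_t/64$. So summing \eqref{eq:Et} yields
\begin{equation}\label{eq:E}
E\leq\varepsilon^6D^2/c\leq64\varepsilon^2c\leq0.064\,\varepsilon c .
\end{equation}

Suppose first that $\tau\geq2k-1$. Then $c=1$, so the integer $E$ is zero, and by \eqref{eq:large} both $\cU_\tau$ and $\cV_\tau$ are nonempty. If $\tau=2k+1$, then $\cU_\tau=\{\emptyset\}$, which contradicts cross-intersection. Otherwise $\cU_\tau$ is a nonempty shifted family of singletons. It thus contains $\{\tau\}$, so $D_\tau=0$, contrary to the choice of $\tau$.

Now let $\tau\leq2k-2$, so that $a:=a_\tau\geq2$. Of the families $\cL(\tau)$ and $\cL'(\tau)$, the one that corresponds to $\cU_\tau$ has at least $c$ members. The other one includes the sets of level $\tau+1$ or those of level $\tau+2$, so its size is at least
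\[
c_{\tau+2}=\frac{(a-1)(m-\tau-a+1)}{(m-\tau)(m-\tau-1)}\,c\geq0.49\,\varepsilon c.
\]
By \eqref{eq:large} and \eqref{eq:E}, we get $|\cU_\tau|>0.49c$ and $|\cV_\tau|>\varepsilon c/6$. By \eqref{eq:total}, $\mu(\cV_\tau)>\varepsilon^3/6>2(2\varepsilon)^4$. Since $b_\tau\leq\frac32a\leq2\varepsilon(m-\tau+1)$, Lemma \ref{lem:degree} applies on $\{\tau,\dots,m\}$ with $\eta=2\varepsilon$. It gives
\[
|\cU_\tau|\leq3(c-D_\tau)+34\varepsilon c<\tfrac38c+0.034c<0.49c,
\]
a contradiction.
\end{proof}

\subsection{Combining two cuts}

We now apply Proposition \ref{prop:stab} to both ends of a labeling. To keep the ends disjoint, we shift them in opposite directions.

\begin{prop}\label{prop:two}
For $1\leq i\leq\ell$, let $(\cF_i,\cF_i')$ and $(\cG_i,\cG_i')$ be cross-intersecting pairs of families of $k$-subsets and $(k+1)$-subsets of $[m]$, and let $\cF_0=\cG_0=\emptyset$. Suppose that $\cF_i\cap\cG_j=\cF_i'\cap\cG_j'=\emptyset$ for all $i,j$, and that $|\cF_\ell|,|\cG_\ell|>|\cL|$. Then there are $i,j\in[\ell]$ such that $|\cF_{i-1}|,|\cG_{j-1}|\leq|\cL|$, $|\cF_i'|,|\cG_j'|\leq|\cL'|$, and
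\[
|\cF_{i-1}|+|\cG_{j-1}|+|\cF_i'|+|\cG_j'|\leq M.
\]
\end{prop}

\begin{proof}
For $x<y$, apply $S_{xy}$ to all $\cF_i,\cF_i'$, and at the same time apply $S_{yx}$ to all $\cG_j,\cG_j'$. This preserves sizes and cross-intersection. It also preserves disjointness. To see this, note that both shifts act separately on each pair of sets that are exchanged by the transposition of $x$ and $y$. If two disjoint families both have a member in such a pair, then each has exactly one, and the two shifts move these to different sets. By repeating the operation we may assume that all $\cF_i$, $\cF_i'$, $\cG_j^*$, and $(\cG_j')^*$ are shifted.

Let $i$ be the least index for which the closure of $\cF_i$ violates the first inequality of Proposition \ref{prop:stab}. It exists because $|\cF_\ell|>|\cL|$, and $i\geq1$. Let $\cF$ and $\cF'$ be the closures of $\cF_{i-1}$ and $\cF_i'$. Then
\[
|\cF\setminus\cL|\leq\tfrac12|\cL\setminus\cF|\qquad\text{and}\qquad|\cF'\setminus\cL'|\leq\tfrac12|\cL'\setminus\cF'|.
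\]
The first holds by the minimality of $i$, and the second by Lemma \ref{lem:closure} and Proposition \ref{prop:stab}. In particular $|\cF|\leq|\cL|$ and $|\cF'|\leq|\cL'|$. The mirrored argument gives an index $j$ and families $\cG\supseteq\cG_{j-1}$ and $\cG'\supseteq\cG_j'$ with the corresponding properties for $\cL^*$ and $(\cL')^*$.

Membership of $\cL\setminus\cF$ depends only on the intersection with $[2k]$. Among the $k$-sets or $(k+1)$-sets with a given such intersection, a fraction of at most $3(k+1)/(m-2k)\leq\frac12$ meets $\{m-2,m-1,m\}$. All members of $\cL^*$ and $(\cL')^*$ meet this set. Hence
\[
|\cL\setminus(\cF\cup\cL^*)|\geq\tfrac12|\cL\setminus\cF|\geq|\cF\setminus\cL|,
\]
and likewise $|\cL^*\setminus(\cG\cup\cL)|\geq|\cG\setminus\cL^*|$. The families $\cL\setminus(\cF\cup\cL^*)$, $\cL^*\setminus(\cG\cup\cL)$, and $(\cF\cap\cL)\cup(\cG\cap\cL^*)$ are pairwise disjoint subfamilies of $\cL\cup\cL^*$. Therefore
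\[
|\cF\cup\cG|\leq|(\cF\cap\cL)\cup(\cG\cap\cL^*)|+|\cF\setminus\cL|+|\cG\setminus\cL^*|\leq|\cL\cup\cL^*|.
\]
As $\cF_{i-1}$ and $\cG_{j-1}$ are disjoint, $|\cF_{i-1}|+|\cG_{j-1}|\leq|\cL\cup\cL^*|$. The same argument gives $|\cF_i'|+|\cG_j'|\leq|\cL'\cup(\cL')^*|$, and \eqref{eq:union} finishes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Put $r=R(\theta-9)$ and $\ell=\lfloor(s+M)/2\rfloor+r+1$. Then $2\ell>s+M+2r$, and $\ell\leq s\leq n/2$ by \eqref{eq:small}. If the lower bound fails, then by Lemma \ref{lem:frame} there is a frame $A_1,\dots,A_\ell$, $B_1,\dots,B_\ell$.

Let $h=\lceil\ell/2\rceil\geq s/4$. By Lemma \ref{lem:star} we may assume that the element $v$ lies in all but at most $\rho^2s$ of the sets $A_1,\dots,A_h$, and likewise for $B_1,\dots,B_h$. Define
\[
\cF_i=\{A_u\setminus\{v\}:u\leq i,\ v\in A_u\},\qquad
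\cF_i'=\{B_u:u\leq\ell+1-i,\ v\notin B_u\},
\]
and define $\cG_j,\cG_j'$ by exchanging the roles of $A$ and $B$. We have $|\cF_h|,|\cG_h|\geq s/4-\rho^2s>|\cL|$. So Proposition \ref{prop:two} applies, and the indices $i,j$ that it provides are at most $h$.

Let $e$ be the number of sets among $A_1,\dots,A_{i-1}$ that avoid $v$, and let $f$ be that number for $B_1,\dots,B_{j-1}$. Then $e,f\leq\rho^2s$ and $i-1=|\cF_{i-1}|+e$. At most $|\cF_i'|+i-1$ of the sets $B_1,\dots,B_\ell$ avoid $v$, and at most $|\cG_j'|+j-1$ of the sets $A_1,\dots,A_\ell$ do. Since only $s$ vertices contain $v$,
\[
2\ell\leq s+|\cF_i'|+|\cF_{i-1}|+e+|\cG_j'|+|\cG_{j-1}|+f\leq s+M+e+f .
\]
So $e+f>2r$, and by symmetry we may assume that $e>r$.

The number of sets among $B_1,\dots,B_{\ell+1-i}$ that contain $v$ is
\begin{equation}\label{eq:half}
\ell-|\cF_{i-1}|-e-|\cF_i'|\geq\left(\tfrac12-4\rho\right)s,
\end{equation}
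and each of them meets all the sets counted by $e$. On the other hand, put $t=\min\{\theta-9,d\}$. Since $e>r$ and $R(d)=1$, we have $e\geq R(t)=\binom{m-t}{m-d}$. Apply the Kruskal--Katona theorem to the complements in $[m]$ of these $e$ sets. It shows that at least $\binom{m-t}k$ vertices containing $v$ are disjoint from at least one of them. Now $v-t\geq v-v/d=k/\rho$ and $t\rho\leq\ln2-9\rho<(1-\rho)(\ln2-8\rho)$, so
\[
\frac1s\binom{m-t}k=\prod_{u=1}^t\left(1-\frac k{v-u}\right)\geq(1-\rho)^t\geq\exp\left(-\frac{t\rho}{1-\rho}\right)>\frac12+4\rho .
\]
Together with \eqref{eq:half}, this gives more than $s$ vertices containing $v$, a contradiction.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

A \emph{list} is a sequence of pairs of sets $(A_1,X_1),\dots,(A_p,X_p)$ such that $A_i\cap X_j\neq\emptyset$ whenever $i\leq j$. Suppose that we have two lists $(A_i,X_i)_{i\leq p}$ and $(B_j,Y_j)_{j\leq q}$ of $d$-sets, with $p+q=M\leq\ell$. Using further $d$-sets, which we call \emph{fillers}, we form two sequences of length $\ell$:
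\begin{equation}\label{eq:seq}
\begin{array}{l}
A_1,\dots,A_p,\quad \ell-M\text{ left fillers},\quad Y_q,\dots,Y_1;\\[0.5ex]
B_1,\dots,B_q,\quad \ell-M\text{ right fillers},\quad X_p,\dots,X_1.
\end{array}
\end{equation}
The set $X_j$ is in position $\ell+1-j$, so it needs to meet only $A_1,\dots,A_j$, which it does. The same goes for $Y_j$. Thus \eqref{eq:seq} is a frame provided that all its sets are distinct, and each $A_i$ and each left filler meets each $B_j$ and each right filler.

\begin{lem}\label{lem:list}
Let $\cK\subseteq\cL$ and $\cK'\subseteq\cL'$. Suppose that the members of $\cK$ of level $2$ avoid $m$, and that those of higher level avoid $m-1$ and $m$. Then one can assign distinct $(k+1)$-subsets of $[m]$ as partners to the members of $\cK$, and distinct $k$-subsets of $[m]$ as partners to the members of $\cK'$, such that:
\begin{enumerate}
\item[(i)] each partner of size $k$ is not in $\cL$, contains $3$, and avoids $m-2,m-1,m$;
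\item[(ii)] each partner of size $k+1$ is not in $\cL'$ and contains $1$; if it contains $m$, then it contains $2$ and avoids $m-1$;
\item[(iii)] the $|\cK|+|\cK'|$ pairs, each written with its $k$-set first, can be ordered to form a list.
\end{enumerate}
\end{lem}

\begin{proof}
For $U\in\cK$ of level $t$, put $W=U\setminus[t]$, and choose the partner $X$ as follows.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
row & case & partner $X$\\\hline
1 & $t=1$ & any $X$ with $X\cap[3]=\{1\}$, $m\notin X$\\
2 & $t=2$, $3\in U$ & any $X$ with $X\cap[4]=\{1,3\}$, $m\notin X$\\
3 & $t=2$, $3\notin U$, $4\in U$ & $\{1,3\}\cup W$\\
4 & $t=2$, $3,4\notin U$ & $\{1,2\}\cup W$\\
5 & $t\geq4$, $t+1\in U$ & $(Q\cap[t-1])\cup W\cup\{m\}$\\
6 & $t\geq4$, $t+1\notin U$ & $(Q\cap[t])\cup\{w+1:w\in W\}$\\\hline
\end{tabular}
\end{center}
For $X\in\cK'$ of level $t$, choose as partner any $k$-set $U$ with $U\cap[t+2]=P\cap[t]$ that avoids $m-2,m-1,m$. The free choices can be made distinct because
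\begin{equation}\label{eq:room}
\binom{m-4}k\geq\binom{m-1}{k-1},\quad
\binom{m-5}{k-1}\geq\binom{m-4}{k-2},\quad
\binom{m-t-5}{j+1}\geq\binom{m-t}j,
\end{equation}
where $t\in P\cap[2k]$ and $j=k-\lceil t/2\rceil$. All three follow from $\binom{N-5}{i+1}\geq0.95\binom N{i+1}\geq\binom Ni$, which holds for $N\geq100(i+1)$.

The partners in the six rows first differ from $Q$ at $2,2,2,4,t,t+2$, respectively, so they are not in $\cL'$. Only those of row 5 contain $m$, and they contain $2$ and avoid $m-1$. Rows 1--3 are distinguished by $X\cap[4]$. So a partner determines its row and $t$, and in rows 3--6 it also determines $W$. This proves that these partners are distinct and satisfy (ii). The partner of a member of $\cK'$ of level $t$ first differs from $P$ at $t+2\in P$. Hence these partners are distinct too, and they satisfy (i).

For (iii), first take the pairs from $\cK$ by increasing level, and within a level by row. The partner of a set of level $t$ contains $Q\cap[t-1]$, so it meets all members of $\cK$ of lower level. It also meets all members of level $t$ in the same or an earlier row. For the six rows, it does so in the element $1$; $3$; $3$ or $4$; $2$; $t+1$; and $t$, respectively.

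Then take the pairs from $\cK'$ by decreasing level. A member $X$ of $\cK'$ of level $t$ meets all members of $\cK\subseteq\cL$. It shares the element $t$ with the partner of each member of $\cK'$ of level at least $t$. So we have a list.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\cL_0$ consist of those $U\in\cL$ for which $U^*$ is not a member of $\cL$ of smaller level than $U$. Both $\cL_0$ and $(\cL^*\setminus\cL_0)^*\subseteq\cL_0$ satisfy the condition on $\cK$ in Lemma \ref{lem:list}, since $U^*$ has level $1$ if $m\in U$, and level at most $2$ if $m-1\in U$. As the first list we take the one for $\cK=\cL_0$ and $\cK'=\cL'\setminus(\cL')^*$. As the second list we take the mirror image of the one for $\cK=(\cL^*\setminus\cL_0)^*$ and $\cK'=\cL'$.

Apart from the partners, the two lists use each member of $\cL\cup\cL^*$ and of $\cL'\cup(\cL')^*$ exactly once. So they have $M$ pairs in total. By (i) and (ii), no partner lies in one of these families, and no $k$-set is a partner in both lists. A $(k+1)$-set that is a partner in both lists would contain $1$ and $m$. By (ii) and its mirror image, it would then both contain and avoid $2$. Thus all sets in the two lists are distinct. We add the element $v$ to all the $k$-sets, and call the resulting lists $(A_i,X_i)$ and $(B_j,Y_j)$. Note that every $X_i$ contains $1$, every $Y_j$ contains $m$, and every $B_j$ meets $\{m-2,m-1,m\}$.

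Put $t=\theta+11$, $g=R(t)$, and $\ell=\lfloor(s+M+g)/2\rfloor$. By \eqref{eq:small}, $M\leq\ell\leq(\frac12+4\rho)s$. Since $n-1-\ell\leq\beta(v,d)-\lfloor g/2\rfloor$, it suffices to find a frame of length $\ell$. If $g=0$, then $s-M\geq2(\ell-M)$ vertices containing $v$ are still unused. Taking the fillers from among these makes \eqref{eq:seq} a frame.

Now let $g>0$, so that $t\leq d$. Fix a $t$-set $Z\subseteq[m]$ that contains $1,m-2,m-1,m$. The $g$ subsets of $[m]$ of size $d$ that contain $Z$ are in $(\cL')^*$, so they occur among the $Y_j$. Delete their pairs from the second list. For each such set $Y$, put a pair $(Y,X)$ at the front of the first list, where $X\subseteq[m]$ is an unused $d$-set containing $1$. There are enough of these, as $\binom{m-1}k\geq s/2\geq M+g$. The first list is still a list, because $1\in Z$. The two lists again have $M$ pairs, all their sets are distinct, and $M-g$ of these sets contain $v$.

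Since $t\leq d$ and $(t-1)\rho\geq\ln2+9\rho$, we have
\[
\frac1s\binom{m-t}k\leq\exp\left(-\frac{tk}v\right)\leq\exp(-(t-1)\rho)\leq\frac12\exp(-9\rho)\leq\frac12-4\rho.
\]
So at least $\ell$ vertices contain $v$ and meet $Z$. We take $\ell-M$ unused ones as right fillers. As $s-(M-g)\geq2(\ell-M)$, we can take $\ell-M$ further unused vertices containing $v$ as left fillers. Now each $A_i$ and each left filler contains $v$ or contains $Z$, while each $B_j$ and each right filler contains $v$ and meets $Z$. Hence \eqref{eq:seq} is a frame.
\end{proof}

\section{Results for small Kneser graphs}\label{sec:num}

The graphs tabulated in \cite{DS} lie outside the range of Theorem \ref{thm:main}, but the same ideas apply to several of them.

\begin{prop}\label{prop:small}
For all $v\geq5$, we have $\bw(K(v,2))=\binom v2-\lfloor(v+5)/2\rfloor=\beta(v,2)$. For all $v\geq9$, we have $\bw(K(v,3))\leq\beta(v,3)$.
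\end{prop}

\begin{proof}
Let $d=2$. The lists $(\{1,v\},\{1,3\}),(\{2,v\},\{1,2\})$ and $(\{3,v\},\{2,3\})$, $(\{4,v\},\{3,4\})$, with fillers containing $v$, give a frame \eqref{eq:seq} of length $\lfloor(v+3)/2\rfloor$.

Suppose that there is a frame of length $\ell=\lfloor(v+5)/2\rfloor$; note that $5\leq\ell\leq n/2$. Three $2$-sets without a common element form a triangle, a path, a two-edge path plus a disjoint edge, or a matching. In each case at most two other $2$-sets meet all three. So $A_1,A_2,A_3$ have a common element $z$, and then $B_1,\dots,B_{\ell-2}$ must contain $z$. In particular $B_1,B_2,B_3$ do, and hence so do $A_1,\dots,A_{\ell-2}$. This gives $2(\ell-2)\leq v-1$, which is false. The formula follows from Lemma \ref{lem:frame}.

Let $d=3$ and $v\geq9$. The construction of Section \ref{sec:upper} with $g=0$ then needs only \eqref{eq:room} and $M\leq s$. The latter holds for $v\geq9$, and \eqref{eq:room} holds for $v\geq10$. For $v=9$, we give $\{1,2,3\}$ the partner $\{3,5\}$, and we reserve $\{1,3,5\}$ for row 1 instead of row 2. Rows 1 and 2 then have seven and two available partners, which is enough, and (i)--(iii) still hold.
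\end{proof}

Table \ref{tab} compares Proposition \ref{prop:small} with the results of \cite{DS}. The gaps for $K(7,2)$ and $K(8,2)$ are closed, and the upper bounds for $K(9,3)$ and $K(10,3)$ drop by three and four.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c||c|c||c|}
\hline
$v$ & $d$ & $n$ & lower bound \cite{DS} & upper bound \cite{DS} & Proposition \ref{prop:small}\\\hline
5 & 2 & 10 & 5 & 5 & $=5$\\
6 & 2 & 15 & 10 & 10 & $=10$\\
7 & 2 & 21 & 15 & 16 & $=15$\\
8 & 2 & 28 & 22 & 23 & $=22$\\\hline
9 & 3 & 84 & 48 & 59 & $\leq56$\\
10 & 3 & 120 & 76 & 90 & $\leq86$\\\hline
\end{tabular}
\caption{The bandwidth of small Kneser graphs.}\label{tab}
\end{center}
\end{table}

For $d\geq3$ and $2d<v<1000d$ we do not determine the bandwidth. Some lower bound on $v$ is needed for the formula already when $d=3$, since $\beta(8,3)=34$, while a labeling of $K(8,3)$ with bandwidth $33$ was found in \cite{DS}.

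\end{document}
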